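# Aggregating Votes with Local Differential Privacy: Optimal Usefulness and Soundness at the Same Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally private ballot should have small variance, so that the tally is useful, and small magnitude, so that the tally is sound against fraud. The additive mechanism of Wang et al. bounds both. For the Borda rule with $d$ candidates and $n$ voters, its mean squared error is $O(\frac{d^4}{n\epsilon^2})$ and its magnitude risk is $O(\frac{d^2}{n\epsilon})$.

We give two better mechanisms, with lower bounds against all unbiased mechanisms. For every positional rule and every $\epsilon\le\ln d+O(1)$, the *layered mechanism* minimizes the error and all three manipulation risks simultaneously, up to constant factors. On any larger range of budgets this is impossible. For the Borda rule, the *comparison mechanism* has exactly minimal error when $\epsilon\le\frac1{d+1}$, and the optimal error is $(1+O(\epsilon^2))\frac{d^2(d-1)^2}{2n\epsilon^2}$ uniformly in $d$. For large $d$ it halves the error of the additive mechanism, and it beats PrivUnit at every $\epsilon\le2$.

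## 1 Introduction

A positional voting rule turns each ranking into a vector of scores and orders the candidates by average score. Under local differential privacy (LDP), each voter sends a random unbiased *private view* in place of her scores. For example, a Borda vote over four candidates may be released as
$$v=[2,\ 3,\ 0,\ 1]\quad\longmapsto\quad\tilde v=[7.5,\ 1.5,\ -4.5,\ 1.5].$$
The view is noisy, which costs accuracy. It is also larger than any true vote, which helps a dishonest voter.

Wang et al. [1] measure the first cost by mean squared error (*usefulness*) and the second by three $\ell_1$ risks (*soundness*). Their main result is the analysis of the additive mechanism under these metrics.

### 1.1 Gaps in Existing Mechanisms

Existing mechanisms can be far from optimal. Take the scores $w_j=j^{-3/4}$ and $e^\epsilon=\sqrt d$. The variance bound of the additive mechanism has order $d$. PrivUnit [4], the optimal mechanism for a Euclidean sphere [5], has variance of order $d/\ln d$. We show that the optimum has order $\sqrt d$.

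For the Borda rule the high privacy order is known [2, 6], so the remaining question is the constant. Finally, [1] observes that usefulness tends to benefit soundness, but does not determine whether one mechanism can be optimal for both.

### 1.2 Our Contributions

As in [1], views are unbiased and the counter averages them. All optimality claims refer to this model.

I. We prove lower bounds on the error and the three risks for every rule and budget. For the two magnitude risks we find the exact optimum (Section 4).

II. The layered mechanism attains all four bounds at once, up to constants, whenever $\epsilon\le\ln d+O(1)$. This is the main result (Theorem 5.1).

III. For the Borda rule, the comparison mechanism has exactly optimal error for $\epsilon\le1/(d+1)$. For large $d$ it is within 2% of optimal up to $\epsilon=1.5$ (Theorem 6.3). For large $d$ and small $\epsilon$, the coefficient of $d^4/(n\epsilon^2)$ falls from $1$ (additive) and $\pi/6$ (PrivUnit) to the optimal $1/2$.

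IV. Beyond $\ln d+O(1)$, usefulness and soundness can conflict by an unbounded factor (Theorem 7.1).

## 2 Related Work

### 2.1 Privacy and Soundness in Voting

The model and metrics come from [1]. The follow-up [2] shows that the Borda error order is optimal under high privacy. Randomized pairwise comparisons are a familiar tool in private rank aggregation [9, 10]. Our contributions on that tool are its exact optimality for Borda scores and a better variant that discounts close pairs. Hillebrand et al. [11] study the margins needed to publish a winner privately.

Cheu, Smith and Ullman [12], and Zhao et al. [13] for sparse vectors, bound the error caused by corrupted users. Their criterion concerns a whole protocol, while the risks studied here concern one view.

### 2.2 Local Private Mean Estimation

Optimal rates are known for balls [3, 4], for categorical data [7], and for general domains under high privacy [6]. In particular, our error order for $\epsilon<1$ is not new. Mechanisms for sets and sparse vectors appear in [8]. Exact optima are known for the sphere [5] and, under high privacy, for an interval [14]. These results do not optimize error and magnitude jointly.

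Several of our tools have precedents. Lemma 4.1 is a weak duality argument in the spirit of [5, 14, 15]. Lemma 5.2(a) uses the privacy blanket [16]. Our sparse randomizer adapts subset selection [7, 8]. Our dense randomizer runs PrivUnit on a random subspace, as in [17], with a reweighting in the style of contention resolution that keeps it exactly unbiased. The bundling in Section 5.2 is the shelling argument of compressed sensing.

## 3 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if both directions hold.

### 3.1 Positional Voting

A rule has scores $w_1\ge\dots\ge w_d\ge0$ with $w_1>w_d$. A ranking $\sigma$ gives the scored vote $v$, in which the candidate of rank $j$ receives $w_j$. The Borda rule has $w_j=d-j$.

| Notation | Description |
|---|---|
| $\lambda$ | $e^\epsilon-1$ |
| $\bar w$, $c$ | the mean score, and the median score $w_{\lceil d/2\rceil}$ |
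| $R$ | $\lVert w-\bar w\mathbf 1\rVert_2$ |
| $x_j$ | $w_j-w_{d+1-j}$, for $1\le j\le d/2$ |
| $\Delta$ | $2\sum_jx_j$, the $\ell_1$ distance from a vote to its reverse |

The sequence $x_j$ is non-increasing, and $|w_j-c|+|w_{d+1-j}-c|=x_j$. Hence
$$\|v-c\mathbf 1\|_\infty\le x_1,\qquad\|v-c\mathbf 1\|_1=\Delta/2,\qquad\|v-c\mathbf 1\|_2^2\le\|x\|_2^2\le2R^2.\tag{1}$$

We use the negative association of random permutations [18]. If $\xi$ is a uniformly permuted fixed vector, and $f_1,\dots,f_d\ge0$ are all non-decreasing or all non-increasing, then
$$\mathbb E\prod_if_i(\xi_i)\le\prod_i\mathbb Ef_i(\xi_i).\tag{2}$$

### 3.2 Local Differential Privacy and Aggregation Model

A *mechanism* maps $\sigma$ to a random $\tilde v\in\mathbb R^d$ with $\mathbb E[\tilde v\mid\sigma]=v$, and satisfies $\epsilon$-LDP:
$$\Pr[\tilde v\in S\mid\sigma]\le e^\epsilon\Pr[\tilde v\in S\mid\sigma']\quad\text{for all }\sigma,\sigma',S.$$
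If $q_\sigma$ are the output densities with respect to a common measure and $q=\min_\sigma q_\sigma$, this says $q\le q_\sigma\le e^\epsilon q$. The counter averages $n$ independent views.

### 3.3 Performance Metrics

Let $V=\max_\sigma\mathbb E\|\tilde v-v\|_2^2$. The metrics of [1], in the worst case over votes, are
$$\mathrm{err}_{\rm MSE}=\frac Vn,\qquad\mathrm{risk}_{\rm MM}=\sup\frac{\|\tilde v\|_1}n,\qquad\mathrm{risk}_{\rm EM}=\max_\sigma\frac{\mathbb E\|\tilde v\|_1}n,\qquad\mathrm{risk}_{\rm DD}=\sup\|\tilde v-\tilde v'\|_1,$$
where the suprema range over possible views. Unbiasedness gives, for every constant $b$,
$$\mathbb E\|\tilde v-b\mathbf 1\|_2^2\ge\mathbb E\|\tilde v-v\|_2^2+R^2,\quad\text{with equality at }b=\bar w.\tag{3}$$

The optimal error is described by a quantity $\Psi$. For $\epsilon<1$, put $\Psi=R\sqrt d/\epsilon$. For $\epsilon\ge1$, put $\gamma_j=\sqrt{de^{-\epsilon}/j}$ and $\Psi=R+W+\Gamma$, where
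$$W=\sum_jx_j\sqrt{\frac{\ln(ed/j)}\epsilon},\qquad\Gamma=\max\Big\{\sum_jx_js_j:\ 0\le s_j\le\gamma_j,\ \sum_js_j^2\le\frac d\epsilon\Big\}.$$

## 4 Limits of All Mechanisms

### 4.1 Usefulness Analyses

**Lemma 4.1.** Let a ranking $\sigma$ and a square-integrable, mean-zero vector $\xi$ be jointly distributed. Suppose $t>0$ satisfies
$$\lambda\,\mathbb E(\langle u,\xi\rangle-t)_+\le t\quad\text{for every unit vector }u.\tag{4}$$
Then every mechanism has $\mathbb E\langle v,\xi\rangle\le t\sqrt{V+R^2}$.

*Proof.* Assume $V<\infty$. Fix an output $o=\bar w\mathbf 1+ru$, with $r\ge0$ and $u$ a unit vector. Since $0\le q_\sigma(o)-q(o)\le\lambda q(o)$,
$$\mathbb E\big[q_\sigma(o)(\langle u,\xi\rangle-t)\big]\le q(o)\big(-t+\lambda\,\mathbb E(\langle u,\xi\rangle-t)_+\big)\le0.$$
Multiplying by $r$ and integrating over $o$ gives $\mathbb E\langle\tilde v-\bar w\mathbf 1,\xi\rangle\le t\,\mathbb E\|\tilde v-\bar w\mathbf 1\|_2$. The left side equals $\mathbb E\langle v,\xi\rangle$. Cauchy–Schwarz and (3) bound the right side. ∎

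**Theorem 4.2.** Every mechanism has $\Psi\le17\sqrt{V+R^2}$. If $e^\epsilon\le Kd$ with $K\ge1$, it also has $V\ge R^2/K$.

The proof applies Lemma 4.1 to three choices of $\xi$ (Appendix A.1).

### 4.2 Soundness Analyses

**Theorem 4.3.** Put $c^*=\frac{w_1+w_d}{e^\epsilon+1}$. The minima of $n\cdot\mathrm{risk}_{\rm MM}$ and $n\cdot\mathrm{risk}_{\rm EM}$ over all mechanisms both equal
$$L^*=\begin{cases}dx_1/\lambda+\sum_j|w_j-c^*|&\text{if }w_1\ge e^\epsilon w_d,\\ \|w\|_1&\text{otherwise.}\end{cases}$$
Moreover $L^*\ge\max(dx_1/\lambda,\|w\|_1)$, and every mechanism has $\mathrm{risk}_{\rm DD}\ge\max(dx_1/\lambda,\Delta)$.

*Proof.* Fix a candidate $j$. Let $f_\pm(\sigma)=\mathbb E[(\pm\tilde v_j)_+\mid\sigma]$ and $m_\pm=\min_\sigma f_\pm(\sigma)$. Then $m_\pm\le f_\pm\le e^\epsilon m_\pm$ and $f_+-f_-=v_j$. Ranking $j$ first and last gives $e^\epsilon m_+-m_-\ge w_1$ and $e^\epsilon m_--m_+\ge-w_d$. Therefore
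$$m_+\ge a_+:=\frac{e^\epsilon w_1-w_d}{e^{2\epsilon}-1},\qquad m_-\ge a_-:=\frac{w_1-e^\epsilon w_d}{e^{2\epsilon}-1}.$$
We have $a_++a_-=x_1/\lambda$ and $a_+-a_-=c^*$, so
$$\mathbb E|\tilde v_j|=2f_+-v_j=2f_-+v_j\ge\max(2a_+-v_j,\ 2a_-+v_j)=x_1/\lambda+|v_j-c^*|.$$
Summing over $j$, and noting $\mathbb E\|\tilde v\|_1\ge\|v\|_1$, proves the magnitude lower bounds.

This argument does not use the signs of the scores. It therefore applies to $\tilde v_j-o_j$ for any fixed possible view $o$, and gives $\mathrm{risk}_{\rm DD}\ge\mathbb E\|\tilde v-o\|_1\ge dx_1/\lambda$. Jensen's inequality for a vote and its reverse gives $\mathrm{risk}_{\rm DD}\ge\Delta$.

It remains to attain $L^*$. If $w_1\ge e^\epsilon w_d$, output $\pm L^*e_j$ with probability $\big(a_\pm+(\pm(v_j-c^*))_+\big)/L^*$. This is unbiased. It is private because $a_\pm\ge0$, $w_1-c^*=\lambda a_+$ and $c^*-w_d=\lambda a_-$. Otherwise, output $L^*e_j$ with probability $v_j/L^*$. ∎

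## 5 Layered Mechanism

**Theorem 5.1 (Main theorem).** For every rule and every $\epsilon>0$, the layered mechanism is unbiased, satisfies $\epsilon$-LDP, and has
$$V+R^2\lesssim\Psi^2,\qquad\mathrm{risk}_{\rm MM},\ \mathrm{risk}_{\rm EM}\lesssim\frac1n\Big(\frac{dx_1}\lambda+\|w\|_1\Big),\qquad\mathrm{risk}_{\rm DD}\lesssim\frac{dx_1}\lambda+\Delta.$$
Every mechanism satisfies the reverse inequalities. If $e^\epsilon\le Kd$ with $K\ge1$, the error of the layered mechanism is within a factor $O(K)$ of the minimum. In particular, for $\epsilon\le\ln d$ the minimum error has order $\Psi^2/n$, and all four metrics are optimal at once up to universal constants.

The lower bounds are Theorems 4.2 and 4.3. The factor $O(K)$ follows because every mechanism has $\Psi^2\lesssim V+R^2\le(1+K)V$. The rest of this section proves the upper bounds.

### 5.1 Design

Let $z$ be a vector determined by the ranking. An *$(A,B)$-randomizer* for $z$ is an $\epsilon$-LDP map whose output has mean $z$, and always has $\ell_2$ norm at most $A$ and $\ell_1$ norm at most $B$.

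**Lemma 5.2.**

(a) Let $Q$ be a fixed mean-zero distribution on vectors with $\ell_2$ norm at most $A$ and $\ell_1$ norm at most $B$. If distributions $P_\sigma\le MQ$ have mean $z(\sigma)$, then $z$ has a $\big((1+\frac M\lambda)A,(1+\frac M\lambda)B\big)$-randomizer.

(b) If each $z^{(i)}$ has an $(A_i,B_i)$-randomizer, then $\sum_iz^{(i)}$ has a $(2\sum_iA_i,2\sum_iB_i)$-randomizer.

*Proof.* (a) Sample from $(MQ+\lambda P_\sigma)/(M+\lambda)$ and multiply by $1+M/\lambda$. The mean is $z$, and the measure $MQ+\lambda P_\sigma$ lies between $MQ$ and $e^\epsilon MQ$.

(b) Independently of the vote, choose $i$ with probability $p_i=\frac12\big(A_i/\sum_jA_j+B_i/\sum_jB_j\big)$. Run the $i$-th randomizer and divide by $p_i$. ∎

Three randomizers serve as building blocks. In each case $z$ is a fixed nonzero vector permuted by the ranking. Write $\ell(k)=\ln(2ed/k)$.

**Lemma 5.3** (proved in Appendix A.2).

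(a) *Sparse.* Let $\epsilon\ge1$. Suppose $z$ has $k$ nonzero entries, $\|z\|_\infty\le h$, and $k\ell(k)>\epsilon/2$. Then one can take
$$A\lesssim h\sqrt{kde^{-\epsilon}}+hk\sqrt{\ell(k)/\epsilon},\qquad B\lesssim h(de^{-\epsilon}+k).$$

(b) *Bundle.* Let $\epsilon\ge1$. Suppose $z$ is a sum of disjointly supported parts, where part $i$ has $k_i$ nonzero entries of magnitude at most $h_i$, and $\sum_ik_i\ell(k_i)\le\epsilon$. Then one can take $A\lesssim(\sum_ik_ih_i^2)^{1/2}$ and $B\lesssim\sum_ik_ih_i$.

(c) *Dense.* Let $\epsilon\le d$. Then one can take $A\lesssim\|z\|_2\sqrt{d/\min(\epsilon,\epsilon^2)}$ and $B\lesssim d\|z\|_\infty/\min(1,\epsilon)$.

For $\epsilon\ge1$, a threshold $\mu$ decides which block to use. Put $s_j(\mu)=\min(\gamma_j,\mu x_j)$, with $\infty\cdot0=0$. If $\|s(\infty)\|_2^2\le d/\epsilon$, take $\mu=\infty$. Otherwise choose $\mu$ with $\|s(\mu)\|_2^2=d/\epsilon$. The vector $s(\mu)$ is feasible for $\Gamma$, and $\|s(\mu)\|_2^2\le\mu\langle x,s(\mu)\rangle$. Thus
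$$\sum_j\min(\gamma_jx_j,\mu x_j^2)\le\Gamma,\qquad\text{and}\qquad d/\epsilon\le\mu\Gamma\ \text{ if }\mu<\infty.\tag{5}$$
A finite $\mu$ forces $\epsilon^2/2<e^\epsilon<\epsilon\sum_{j\le d/2}1/j$. In that case $\epsilon<d$, so Lemma 5.3(c) is available.

**Definition 5.4 (Layered mechanism).** Put $z=v-c\mathbf 1$. The view is $c\mathbf 1$ plus the output of a randomizer for $z$. If $\epsilon<1$, use the dense randomizer. If $\epsilon\ge1$, proceed as follows.

1. For $i\ge0$ let $h_i=2^{-i}x_1$. Layer $i$ consists of the $k_i$ entries with $h_i/2<|z_j|\le h_i$. Ignore empty layers. Put $\ell_i=\ell(k_i)$ and $\kappa_i=\#\{j:x_j>h_i/2\}$.
2. Let $I=\{i:\mu h_i<\gamma_{\kappa_i}\}$. Merge the layers $i\in I$ with $h_i\le e^{-\epsilon}x_1$ into one dense piece.
3. Make each remaining layer with $k_i\ell_i>\epsilon/2$ a sparse piece.
4. Sort the other layers by decreasing $h_i^2/\ell_i$ and cut the list into bundles. Close a bundle as soon as its total $\sum k_i\ell_i$ reaches $\epsilon/2$, so that every total is at most $\epsilon$.
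5. Combine the randomizers of all pieces by Lemma 5.2(b).

All parameters depend only on $w$ and $\epsilon$. Privacy and unbiasedness follow from Lemmas 5.2 and 5.3.

### 5.2 Usefulness Analyses

By (3), it suffices to show that the values $A$ of the pieces sum to $O(\Psi)$. For $\epsilon<1$ this follows from (1). Assume $\epsilon\ge1$.

We have $k_i\le2\kappa_i\le d$. Also, $j\le\kappa_i$ is equivalent to $h_i<2x_j$, so
$$\sum_{i:\,j\le\kappa_i}h_i\le4x_j,\qquad\sum_{i:\,j\le\kappa_i}h_i^2\le6x_j^2.$$
The function $k\sqrt{\ell(k)}$ increases on $[1,d]$. Hence
$$\sum_ih_ik_i\sqrt{\ell_i/\epsilon}\le2\sum_ih_i\sum_{j\le\kappa_i}\sqrt{\ln(ed/j)/\epsilon}\le8W.\tag{6}$$
Since $\gamma_j$ decreases, (5) gives in the same way
$$\sum_i\kappa_i\min(\gamma_{\kappa_i}h_i,\mu h_i^2)\le\sum_j\ \sum_{i:\,j\le\kappa_i}\min(\gamma_jh_i,\mu h_i^2)\le6\Gamma.\tag{7}$$
Put $b_I^2=\sum_{i\in I}k_ih_i^2$. If $\mu=\infty$, then $I$ is empty. Otherwise (7) gives $b_I^2\le12\Gamma/\mu$. In both cases, by (5),
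$$b_I\sqrt{d/\epsilon}\le\sqrt{12}\,\Gamma.\tag{8}$$

*The dense piece* has norm at most $b_I$, so it contributes $O(\Gamma)$ by (8).

*The sparse pieces* contribute two kinds of terms. The terms $h_ik_i\sqrt{\ell_i/\epsilon}$ are covered by (6). For $i\notin I$, the other term satisfies $h_i\sqrt{k_ide^{-\epsilon}}\le\sqrt2\,\kappa_i\gamma_{\kappa_i}h_i$, and these sum to $O(\Gamma)$ by (7). A sparse layer in $I$ has $h_i>e^{-\epsilon}x_1$, so there are at most $3\epsilon$ of them. By Cauchy–Schwarz, $\epsilon^2\le e^\epsilon$ and (8), their terms sum to at most
$$b_I\sqrt{3\epsilon de^{-\epsilon}}\le b_I\sqrt{3d/\epsilon}\le6\Gamma.$$

*The first bundle* contributes $O(\|z\|_2)=O(R)$. If a bundle $J'$ follows a bundle $J$, the sorting and $\sum_{i\in J}k_i\ell_i\ge\epsilon/2$ give
$$\Big(\sum_{i\in J'}k_ih_i^2\Big)^{1/2}\le\sqrt\epsilon\,\min_{i\in J}\frac{h_i}{\sqrt{\ell_i}}\le2\sum_{i\in J}h_ik_i\sqrt{\ell_i/\epsilon}.$$
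By (6), the later bundles contribute $O(W)$. The total is $O(R+W+\Gamma)$.

### 5.3 Soundness Analyses

For $\epsilon<1$, we have $B\lesssim dx_1/\epsilon\lesssim dx_1/\lambda$. For $\epsilon\ge1$, the entries of the dense piece have magnitude at most $e^{-\epsilon}x_1$, so its $B$ is $O(de^{-\epsilon}x_1)$. The other pieces contribute at most a constant times
$$\sum_ih_i(de^{-\epsilon}+k_i)\le2de^{-\epsilon}x_1+\Delta.$$
Thus every view has $\|\tilde v-c\mathbf 1\|_1\lesssim dx_1/\lambda+\Delta$, which bounds the diameter. The magnitude bounds follow from $cd\le2\|w\|_1$ and $\Delta\le2\|w\|_1$. This completes the proof of Theorem 5.1. ∎

## 6 Comparison Mechanism

This section treats the Borda rule, where $\bar w=\frac{d-1}2$ and $R^2=\frac{d(d^2-1)}{12}$. Write $H=\coth(\epsilon/2)=1+2/\lambda$.

### 6.1 Design

The voter reports one ordered pair of candidates. The pairs she favors are described by weights $T(a,b)\in[0,1]$ on scores $a,b\in\{0,\dots,d-1\}$, which depend on a parameter $N$.

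For $N=\infty$, let $T(a,b)=\mathbf 1\{a>b\}$ and $c_N=1$. This gives randomized response on a random comparison.

For an integer $N\ge3$, let $c_N=\cos\frac\pi N$ and $p_k=\tan\frac\pi{2N}\sin\frac{k\pi}N$ for $0\le k\le N$. These numbers sum to one. Let $F$ be the distribution function with density $p_k$ on $[k-1,k]$ for $1\le k<N$. With $U,U'$ independent and uniform on $[0,1]$, put
$$T(a,b)=\Pr\Big[F^{-1}\Big(\frac{a+U}d\Big)-F^{-1}\Big(\frac{b+U'}d\Big)>1\Big].$$

**Definition 6.1 (Comparison mechanism).** Let $Z=d(d-1)+\lambda\sum_{a\ne b}T(a,b)$. Choose an ordered pair $i\ne j$ with probability $(1+\lambda T(v_i,v_j))/Z$, and output
$$\tilde v=\bar w\mathbf 1+\alpha(e_i-e_j),\qquad\alpha=\frac Z{2\lambda c_N}.$$

**Lemma 6.2.** The comparison mechanism satisfies $\epsilon$-LDP, is unbiased, and has variance $V_N=2\alpha^2-R^2$. For $N=\infty$ we have $\alpha=\frac{d(d-1)}4H$. For finite $N$,
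$$\alpha\le\frac{d^2}{4c_N}\Big(H-\frac N2(1-c_N)\Big).$$

*Proof.* All probabilities lie in $[1/Z,e^\epsilon/Z]$, which gives privacy. Unbiasedness amounts to
$$\sum_b\big(T(a,b)-T(b,a)\big)=2c_N(a-\bar w).\tag{9}$$
For $N=\infty$, both (9) and the value of $\alpha$ follow by counting. For finite $N$ we have
$$F(y-1)+F(y+1)-1=c_N(2F(y)-1)\qquad(0\le y\le N-1).$$
Indeed, the two sides agree at $0$ because $p_1=1-c_N$, and their derivatives agree because $p_{k-1}+p_{k+1}=2c_Np_k$. Substituting $y=F^{-1}((a+U)/d)$, taking expectations and multiplying by $d$ gives (9).

For independent $Y,Y'\sim F$,
$$\Pr[|Y-Y'|\le1]=\sum_kp_k^2+\sum_kp_kp_{k+1}=(1+c_N)\frac N2\tan^2\frac\pi{2N}=\frac N2(1-c_N).$$
So $\sum_{a,b}T(a,b)=\frac{d^2}2\big(1-\frac N2(1-c_N)\big)$, which bounds $\alpha$. The variance follows from (3). ∎

### 6.2 Usefulness Analyses

**Theorem 6.3.** Let $V^*$ be the infimum of $V$ over all mechanisms for the Borda rule.

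(a) For every $d\ge2$ and $\epsilon\le1/(d+1)$,
$$V^*=V_\infty=\frac{d^2(d-1)^2}8\coth^2\frac\epsilon2-\frac{d(d^2-1)}{12}.$$

(b) Uniformly over $d\ge2$ and $\epsilon\le1$, both $V^*$ and $V_\infty$ equal $(1+O(\epsilon^2))\frac{d^2(d-1)^2}{2\epsilon^2}$.

(c) For each fixed $\epsilon\le2$ there is an $N$ with $\limsup_{d\to\infty}V_N/V^*\le1.041$. The bound is $1.02$ if $\epsilon\le1.5$. For this $N$, also $\liminf_{d\to\infty}V_{\rm PrivUnit}/V_N>1$.

*Proof.* Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and let $\sigma$ rank the candidates by decreasing $G_i$. Put $D(t)=\mathbb E|G_1-t|$, so $D(0)=\sqrt{2/\pi}$. Since $v-\bar w\mathbf 1=\frac12\sum_{i<j}\operatorname{sgn}(G_i-G_j)(e_i-e_j)$,
$$\mathbb E\langle v,G\rangle=\frac{d(d-1)}{\sqrt8}D(0).\tag{10}$$
For mean-zero $\xi$, condition (4) is equivalent to $\mathbb E|\langle u,\xi\rangle-t|\le Ht$.

(a) Take $\xi=\mathbb E[G\mid\sigma]$ and $t=D(0)/H\le\epsilon/\sqrt{2\pi}$. Appendix A.3 shows that, for every unit $u$ and every $\sigma$,
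$$\mathbb E\big[|\langle u,G\rangle|\ \big|\ \sigma\big]\ge\frac{\sqrt{2\pi}}{6(d+1)}.\tag{11}$$
The right side is at least $t$, because $2\pi>6$. By Jensen's inequality, the left side is also at least $|\langle u,\xi\rangle|$. Since $\xi$ is symmetric,
$$\mathbb E|\langle u,\xi\rangle-t|=\mathbb E\max(|\langle u,\xi\rangle|,t)\le\mathbb E|\langle u,G\rangle|=Ht.$$
Also $\mathbb E\langle v,\xi\rangle=\mathbb E\langle v,G\rangle$. Lemma 4.1 and (10) give $V^*+R^2\ge d^2(d-1)^2H^2/8$, which matches Lemma 6.2.

(b) The function $D(t)/t$ decreases from $\infty$ to $1$. Let $t_\epsilon$ solve $D(t)=Ht$. Lemma 4.1 with $\xi=G$ gives, for all $d$ and $\epsilon$,
$$\sqrt{V^*+R^2}\ge\frac{d(d-1)}{\sqrt8}\cdot\frac{D(0)}{t_\epsilon}=\frac{D(0)}{D(t_\epsilon)}\sqrt{V_\infty+R^2}.\tag{12}$$
From $D(t)\le\sqrt{1+t^2}$ we get $t_\epsilon\le\sinh(\epsilon/2)$. From $D'(0)=0$ and $D''\le D(0)$ we get $D(t)/D(0)\le1+t^2/2$. Finally, $R^2\le(V_\infty+R^2)/H^2$ and $H=\frac2\epsilon(1+O(\epsilon^2))$. Together these prove (b).

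(c) Put $g_\infty=D$, and $g_N(t)=\big(D(t)-\frac N2(1-c_N)t\big)/c_N$ for finite $N$. Lemma 6.2 gives
$$\sqrt{V_N+R^2}\le\frac{d^2}{\sqrt8}\cdot\frac{g_N(t_\epsilon)}{t_\epsilon}.$$
Since $R^2=o(d^4)$, the ratio of $V_N$ to the lower bound on $V^*$ in (12) is asymptotically at most $(g_N(t_\epsilon)/D(0))^2$.

Each $g_N$ is convex, so on an interval it is bounded by its endpoint values. The table bounds these using $D(t)=2\phi(t)+t(2\Phi(t)-1)$, where $\phi$ and $\Phi$ are the normal density and distribution function.

| $N$ | interval for $t_\epsilon$ | upper bounds on $g_N$ at the endpoints |
|---|---|---|
| $\infty$ | $[0,\ 0.14]$ | $0.7979,\ 0.8057$ |
| $12$ | $[0.14,\ 0.3]$ | $0.8045,\ 0.7995$ |
| $8$ | $[0.3,\ 0.5]$ | $0.8034,\ 0.8047$ |
| $6$ | $[0.5,\ 0.6]$ | $0.8022,\ 0.8040$ |
| $5$ | $[0.6,\ 0.8]$ | $0.8046,\ 0.8140$ |

We have $D(0.6)/0.6<1.563<\coth0.75$ and $D(0.8)/0.8<1.301<\coth1$. So $t_\epsilon\le0.6$ for $\epsilon\le1.5$, and $t_\epsilon\le0.8$ for $\epsilon\le2$. The claimed ratios follow from $(0.8057/D(0))^2<1.02$ and $(0.8140/D(0))^2<1.041$.

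PrivUnit is unbiased, with constant variance, on the whole sphere of radius $R$ in $\mathbf 1^\perp$. Its densities lie between some $q$ and $e^\epsilon q$. The proof of Lemma 4.1 therefore applies with $\xi$ a standard Gaussian in $\mathbf 1^\perp$ and centered input $R\xi/\|\xi\|_2$. It gives
$$V_{\rm PrivUnit}+R^2\ge\frac{R^2(\mathbb E\|\xi\|_2)^2}{t_\epsilon^2}\sim\frac{d^4}{12t_\epsilon^2}.$$
This is asymptotically $\pi/3>1.047$ times the square of the lower bound in (12). ∎

### 6.3 Soundness Analyses

**Theorem 6.4.** The comparison mechanism has $\mathrm{risk}_{\rm MM}=\mathrm{risk}_{\rm EM}=((d-2)\bar w+2\alpha)/n$ and $\mathrm{risk}_{\rm DD}=4\alpha$. For $N=\infty$, the magnitude risks are within a factor $e^\epsilon$ of the minimum.

*Proof.* Unbiasedness for the top candidate forces $\alpha\ge\bar w$, and the formulas follow from the form of the view. For $N=\infty$ the magnitude is $d(d-1)/\lambda+(d-1)^2\le e^\epsilon dx_1/\lambda$. Compare with Theorem 4.3. ∎

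The additive mechanism with subset size one, the case bounded in [1], has $V\sim d^4H^2/4$ as $d\to\infty$, twice that of $N=\infty$. Its magnitude is $\frac{d(d-1)}2H+\frac{(d-1)(d-2)}\lambda$. So for large $d$ and small $\epsilon$, the comparison mechanism halves both quantities and reaches the optimal constant in both.

## 7 Discussion

### 7.1 Usefulness and Soundness vs. Indistinguishability

For $1\le\epsilon\le\ln d$, evaluating Theorem 5.1 gives the following optimal orders.

| Rule | $n\cdot\mathrm{err}_{\rm MSE}$ | $n\cdot\mathrm{risk}_{\rm MM}$ |
|---|---|---|
| Borda | $d^4/\epsilon$ | $d^2$ |
| $k$-approval, $k\le d/2$ | $kde^{-\epsilon}+k^2\ln(ed/k)/\epsilon$ | $de^{-\epsilon}+k$ |
| Nauru, $w_j=1/j$ | $de^{-\epsilon}+(\ln d)^3/\epsilon$ | $de^{-\epsilon}+\ln d$ |
| $w_j=j^{-3/4}$ | $de^{-\epsilon}+\sqrt d/\epsilon$ | $de^{-\epsilon}+d^{1/4}$ |

A larger budget first helps top-heavy rules exponentially. Once the term $W$ dominates, the error falls only as $1/\epsilon$.

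### 7.2 Usefulness vs. Soundness

The range $\epsilon\le\ln d+O(1)$ cannot be enlarged by any unbounded additive term.

**Theorem 7.1.** Let $d\ge3$ be odd, and let $e^\epsilon=Kd$ with $1\le K\le\sqrt{\ln d}$. There is a rule for which any mechanism within a factor $\tau$ of optimal in both $\mathrm{err}_{\rm MSE}$ and $\mathrm{risk}_{\rm MM}$ has $\tau\gtrsim\sqrt K$.

*Proof.* Let $\eta=1/(d-1)$. Give score $1+\eta$ to the top candidate $a$, score $2\eta$ to the next $(d-1)/2$ candidates, and $0$ to the rest. Then $v=\eta\mathbf 1+e_a+\eta\xi$, where $\xi_a=0$ and the other entries of $\xi$ are balanced signs. Theorem 5.1 gives $L^*=O(1)$.

*The optimal variance is $O(1/K)$.* Apply Lemma 5.2(a) to $e_a$, with $Q$ uniform on $\{\pm e_j\}$ and $M=2d$. This gives $A_1\le1+3/K$. Lemma 5.3(c) applied to $\eta\xi$ gives $A_2\lesssim\epsilon^{-1/2}\le1/K$. Mix the two with probabilities proportional to $A_1$ and $A_2$, rescaling as in Lemma 5.2(b). Then $\|\tilde v-\eta\mathbf 1\|_2\le A_1+A_2$, so $V\le(A_1+A_2)^2-1\lesssim1/K$.

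*The trade-off.* Take any mechanism, put $L=n\cdot\mathrm{risk}_{\rm MM}$, and let $\sigma$ be uniform. Let $\hat a$ be the first index of a largest entry of $\tilde v$. If $\hat a\ne a$, then $\|\tilde v-v\|_2^2\ge(1-\eta)^2/2\ge1/8$. So $\Pr[\hat a\ne a]\le8V$.

Write $\tilde v-\eta\mathbf 1-e_{\hat a}=ru$, where $r\ge0$ and the unit vector $u$ are functions of the view. Put $X=\langle u,\xi\rangle\mathbf 1\{\hat a=a\}$.

For a fixed unit vector $u$, split $u$ into its positive and negative parts. Cauchy–Schwarz and (2) give $\mathbb E[e^{\theta\langle u,\xi\rangle}\mid a]\le e^{\theta^2}$, and hence $\Pr[|\langle u,\xi\rangle|>s\mid a]\le2e^{-s^2/4}$. For a fixed output, the event $a=\hat a$ has prior probability $1/d$. Integrating over outputs, with $q_\sigma\le e^\epsilon q$ and $\int q\le1$, we obtain
$$\Pr[|X|>s]\le2Ke^{-s^2/4},\qquad\text{so}\qquad\mathbb EX^2\le4\ln(2eK).$$

On $\{\hat a=a\}$ we have $\langle\tilde v,\xi\rangle=rX$, and $\mathbb E[r^2\mathbf 1\{\hat a=a\}]\le V+\eta$. Elsewhere $|\langle\tilde v,\xi\rangle|\le L$. Therefore
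$$1=\mathbb E\langle\tilde v,\xi\rangle\le8VL+2\sqrt{(V+\eta)\ln(2eK)}.$$
Substituting $V\lesssim\tau/K$, $L\lesssim\tau$ and $\eta\le1/K$ gives $1\lesssim\tau^2/K+\sqrt{\tau\ln(2eK)/K}$. Hence $\tau\gtrsim\sqrt K$. ∎

## 8 Conclusion

Up to constants, optimal usefulness costs nothing in soundness for any positional rule when $\epsilon\le\ln d+O(1)$, and this range is sharp. For the Borda rule, one randomized comparison is exactly optimal under high privacy. The exact Borda optimum for $\epsilon>1/(d+1)$ remains open. So does the order of $V$ at budgets large enough that $V\ll R^2$.

## Appendices

### A.1 Proof of Theorem 4.2

Let $\sigma$ be uniform throughout.

**Part 1: testing with the vote.** Take $\xi=v-\bar w\mathbf 1$. Then $\langle v,\xi\rangle=R^2$, and $\mathbb E\langle u,\xi\rangle^2\le R^2/(d-1)$ for unit $u$. Since $\mathbb E\langle u,\xi\rangle_+=\frac12\mathbb E|\langle u,\xi\rangle|$, condition (4) holds with $t=\lambda R/(2\sqrt{d-1})$. For $\epsilon<1$ we have $\lambda\le2\epsilon$, which gives $\Psi\le\sqrt{2(V+R^2)}$.

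For the second claim we may assume $e^\epsilon=Kd$, since raising the budget only admits more mechanisms. Take $t=R\lambda/(\lambda+d-1)\ge R/2$. The function $(y-t)/y^2$ increases on $[t,2t]$, so $(y-t)_+\le(R-t)y^2/R^2$ for all $y\le R$. Hence the left side of (4) is at most $\lambda(R-t)/(d-1)=t$. Lemma 4.1 gives
$$\sqrt{V+R^2}\ge R\Big(1+\frac{d-1}\lambda\Big)\ge R\Big(1+\frac1{2K}\Big),$$
so $V\ge R^2/K$.

**Part 2: a reduction for $\epsilon\ge1$.** Given $s\ge0$, let $\xi$ assign $s_j$ to the candidate of rank $j\le d/2$, assign $-s_j$ to rank $d+1-j$, and assign $0$ to a middle rank. Then $\xi$ is symmetric and $\langle v,\xi\rangle=\langle x,s\rangle$. For the two choices of $s$ below we show
$$\mathbb E(\langle u,\xi\rangle-4)_+\le3e^{-\epsilon}\qquad\text{whenever }u\ge0,\ \|u\|_2\le1.\tag{13}$$
Splitting a general unit vector into positive and negative parts then gives $\lambda\,\mathbb E(\langle u,\xi\rangle-8)_+\le6$. So (4) holds with $t=8$. This yields $W,\Gamma\le8\sqrt{V+R^2}$, and hence the theorem. In both cases we use $y_+\le e^{\theta y}/(e\theta)$ for $\theta>0$.

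**Part 3: the term $W$.** Take $s_j=\sqrt{\ln(ed/j)/\epsilon}$. For $k\ge1$,
$$\mathbb E(\sqrt\epsilon\,\xi_i)^{2k}\le2\int_0^1\ln^k(e/y)\,dy\le2e\,k!.$$
Symmetry and $(2k)!\ge2^k(k!)^2$ give $\mathbb Ee^{\theta\xi_i}\le\exp(e\theta^2/\epsilon)$. By (2), $\mathbb Ee^{\epsilon\langle u,\xi\rangle}\le e^{e\epsilon}$. So the left side of (13) is at most $e^{(e-4)\epsilon}\le e^{-\epsilon}$.

**Part 4: the term $\Gamma$.** Let $s$ attain $\Gamma$, and put $Y_i=u_i\xi_i$. The two constraints on $s$ give
$$\sum_i\Pr[|Y_i|>y]\le\frac{2e^{-\epsilon}}{y^2}\quad(y>0),\qquad\sum_i\mathbb EY_i^2\le\frac2\epsilon.$$
The first bound implies $\sum_i\mathbb E(Y_i-1)_+\le2e^{-\epsilon}$.

Let $\bar Y_i$ be $Y_i$ clipped to $[-1,1]$, and let $\theta=\epsilon/2$. Pointwise,
$$\cosh(\theta\bar Y_i)-1\le\theta^2Y_i^2+e^\theta\mathbf 1\{|Y_i|>1/\theta\}.$$
By symmetry and (2),
$$\ln\mathbb Ee^{\theta\sum_i\bar Y_i}\le\theta+2\theta^2e^{-\theta}\le\epsilon.$$
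So $\mathbb E(\sum_i\bar Y_i-4)_+\le e^{-\epsilon}/(e\theta)\le e^{-\epsilon}$. Since $Y_i\le\bar Y_i+(Y_i-1)_+$, this proves (13). ∎

### A.2 Proof of Lemma 5.3

Each part applies Lemma 5.2(a). When $\epsilon\ge1$ and $M\le4e^\epsilon$, the factor $1+M/\lambda$ is at most $8$.

**Part (a).** Choose $m$ coordinates uniformly from the support of $z$, and $r-m$ uniformly from its complement. Give each chosen coordinate $j$ an independent sign of mean $z_j/h$, and multiply by $hk/m$. The resulting law $P_\sigma$ has mean $z$. Let $Q$ be uniform on vectors with $r$ entries $\pm hk/m$ and all others zero. Then $P_\sigma\le MQ$ with
$$M=2^m\binom dr\Big/\left[\binom km\binom{d-k}{r-m}\right].$$
Write $\ell=\ell(k)$.

If $\ell\le\epsilon$, take $r=m=\lceil\epsilon/(2\ell)\rceil$. Then $m\le k$ and $m\ell\le\epsilon$, so $M\le(2ed/k)^m\le e^\epsilon$. The two norms are $hk/\sqrt m\le hk\sqrt{2\ell/\epsilon}$ and $hk$.

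If $\ell>\epsilon$, take $m=1$ and $r=\lceil de^{-\epsilon}/k\rceil$. Then $(r-1)k<d/e$, so $r-1\le d-k$. A union bound gives
$$\frac2M=\frac{kr}d\cdot\frac{\binom{d-k}{r-1}}{\binom{d-1}{r-1}}\ge e^{-\epsilon}\Big(1-\frac{(r-1)(k-1)}{d-1}\Big)\ge\frac{e^{-\epsilon}}2.$$
The two norms are $hk\sqrt r\le h\sqrt{kde^{-\epsilon}}+hk\sqrt{\ell/\epsilon}$ and $hkr\le h(de^{-\epsilon}+k)$.

**Part (b).** Round each nonzero entry of part $i$ to $\pm h_i$ without bias. All outcomes lie in the set of vectors formed by placing, on disjoint coordinates, $k_i$ entries $\pm h_i$ for each $i$. This set is symmetric and has size at most $\prod_i2^{k_i}\binom d{k_i}\le e^\epsilon$. Take $Q$ uniform on it and $M=e^\epsilon$.

**Part (c).** Put $b=\|z\|_2$, $h=\|z\|_\infty$, $a=\sqrt{\max(1,\epsilon)}$ and $r=\min(d,a^2dh^2/b^2)$. Then $a^2\le r\le d$. The weights $n_j=1+\lfloor dz_j^2/b^2\rfloor$ satisfy $n_j\le2r$ and $\sum_jn_j\le2d$.

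Include each coordinate in a set $S$ independently with probability $p=r/d$, regardless of the vote. Call $S$ *good* if $\sum_{j\in S}n_j\le6r$. Markov's inequality for the weights other than $n_j$ gives $g_j:=\Pr[S\text{ good}\mid j\in S]\ge1/2$. Define
$$y=\mathbf 1\{S\text{ good}\}\sum_{j\in S}\frac{z_j}{pg_j}e_j.$$
Then $\mathbb Ey=z$. Since $z_j^2\le n_jb^2/d$, we always have $\|y\|_2\le\rho:=b\sqrt{24d/r}$.

If $S$ is empty or $|S|>6r$, then $y=0$ for every vote, and we output $0$. Otherwise, draw a random unit vector $u\in\mathbb R^S$ with mean $y/\rho$. Then draw a standard Gaussian $G\in\mathbb R^S$ conditioned on $\langle G,u\rangle\ge a$. By rotational symmetry, $G/\|G\|_2$ has conditional mean $\beta u$, where $\beta$ depends only on $a$ and $|S|$. Monotonicity in $\langle G,u\rangle$ and Jensen's inequality give
$$\beta\ge\mathbb E\frac a{\sqrt{a^2+\chi^2_{|S|-1}}}\ge\frac a{\sqrt{7r}}.$$

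Given $S$, let $P_\sigma$ be the law of $(\rho/\beta)G/\|G\|_2$, which has mean $y$. Let $Q$ be uniform on the same sphere. Then $P_\sigma\le MQ$ with
$$M=\frac1{1-\Phi(a)}\le\frac1{\phi(a+1)}\le7e^{a^2},$$
so $1+M/\lambda\lesssim1/\min(1,\epsilon)$. Apply Lemma 5.2(a) conditionally on $S$. The result is private because $S$ is independent of the vote, and
$$A\lesssim\frac{b\sqrt d}{a\min(1,\epsilon)},\qquad B\le\sqrt{6r}\,A\lesssim\frac{dh}{\min(1,\epsilon)}.\qquad∎$$

### A.3 Proof of Inequality (11)

Condition on $\sigma$ and relabel the candidates, so that $G_j=\Phi^{-1}(U_j)$ for uniform order statistics $U_1<\dots<U_d$. Put $U_0=0$ and $U_{d+1}=1$. Let $J$ be the odd or the even indices, chosen so that $\sum_{j\in J}u_j^2\ge1/2$.

Given the other order statistics, the $U_j$ with $j\in J$ are independent and uniform on $(U_{j-1},U_{j+1})$. Resample them to get $G'$, which has the same law as $G$. The differences $\delta_j=G_j-G_j'$ are conditionally independent and symmetric. So they have the joint law of $\zeta_j|\delta_j|$, where the $\zeta_j$ are fresh independent uniform signs. Since $(\Phi^{-1})'\ge\sqrt{2\pi}$,
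$$\mathbb E|\delta_j|\ge\frac{\sqrt{2\pi}}3\,\mathbb E(U_{j+1}-U_{j-1})=\frac{2\sqrt{2\pi}}{3(d+1)}.$$
Szarek's inequality [19] states that $\mathbb E|\sum_jb_j\zeta_j|\ge\|b\|_2/\sqrt2$ for real $b_j$. Combining it with Jensen's inequality,
$$2\,\mathbb E|\langle u,G\rangle|\ge\mathbb E\Big|\sum_{j\in J}u_j\delta_j\Big|\ge\mathbb E\Big|\sum_{j\in J}u_j\zeta_j\,\mathbb E|\delta_j|\Big|\ge\frac{\sqrt{2\pi}}{3(d+1)}.\qquad∎$$
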